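# The minimax regret of generalized linear bandits with binary rewards and log-concave links

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for generalized linear bandits contain constants that can be exponentially large or infinite. We determine how large they have to be. For Bernoulli rewards and every known link that is non-decreasing, Lipschitz and log-concave, we characterize the minimax regret over fixed arm sets in the unit ball. The characterization holds in every dimension $d\ge2$ and at every non-trivial horizon, up to factors polylogarithmic in the horizon and the Lipschitz constant. It is given by a minimum-energy problem on the sphere.

For the logistic link with parameter norm at most $S$ we solve this problem explicitly. The additive term in the regret is at most $d^2e^{S/2}$ up to logarithms, and this is tight for $d\ge S^2$. Earlier worst-case bounds had $d^2e^{S}$. Our algorithm is not computationally efficient.

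## 1 Introduction

In a generalized linear bandit (GLB), an arm is a vector $x\in\mathbb R^d$ with mean reward $\mu(x^\top\theta_*)$. The link $\mu$ is known and non-decreasing, and $\theta_*$ is unknown. For a linear link, the optimal regret after $T$ rounds is about $d\sqrt T$. Bounds for other links have the same shape, but involve the inverse of the smallest slope of $\mu$. This constant is exponential in $\|\theta_*\|$ for the sigmoid and infinite for the ReLU.

Zimmert and Szepesvári [1] argued that such bounds should be read as asymptotic statements. By hiding one good arm in a packing of the sphere, they showed that the constants cannot all be removed. They also asked which links are safe to use, with the sigmoid as the main candidate. Later work on the sigmoid moved the constant into an additive term [3, 4], but did not determine the necessary size of that term.

We answer the question for binary rewards, fixed arm sets and all Lipschitz log-concave links. This class contains the logistic, probit and complementary log-log links, all concave links, and the hinge links of [1]. One formula gives the minimax regret up to logarithmic factors. Its proof shows that a weighted form of the packing construction is essentially the worst case among all arm sets.

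In high dimension the formula has a simple reading. On the scale $[-1,1]$, the price of a link is governed by the ratio between its value at a point $z$ and its value halfway between $z$ and $-1$. This ratio is at most of order $\kappa^{1/2}$ for the sigmoid and $\kappa^{1/3}$ for the probit link, where $\kappa$ is the inverse of the smallest slope allowed by the norm bounds.

## 2 Problem setting and existing results

Let $d\ge2$. Write $\mathcal B^d$ for the Euclidean unit ball and $\mathcal S^{d-2}$ for the unit sphere of $\mathbb R^{d-1}$. The agent knows a compact arm set $\mathcal X\subset\mathcal B^d$, the horizon $T$ and a link $\mu:[-1,1]\to[0,1]$. The link is non-decreasing, $k$-Lipschitz with $k\ge1$, and log-concave. It may vanish on an interval. The parameter $\theta_*\in\mathcal B^d$ is unknown. Other norm bounds are absorbed into $\mu$.

In round $t$ the agent plays $x_t\in\mathcal X$ and observes a Bernoulli reward with mean $\mu(x_t^\top\theta_*)$. We call $x^\top\theta$ the index. Let $v(\theta)=\max_{x\in\mathcal X}\mu(x^\top\theta)$, $v_*=v(\theta_*)$ and $\sigma_*^2=v_*(1-v_*)$. The regret and the minimax regret are

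$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(v_*-\mu(x_t^\top\theta_*)\big),\qquad \mathfrak R=\sup_{\mathcal X}\ \inf_{\text{policy}}\ \sup_{\theta_*}\ \mathbb E\,\mathrm{Reg}(T).$$

Put $D=\mu(1)-\mu(-1)$ and $V=\max_y\mu(y)(1-\mu(y))$. We assume $TD\ge1$, since otherwise every policy has regret below one.

Let $L=20\log_2(2kT)$. We write $a\lesssim b$ if $a\le CL^Cb$ for an absolute constant $C$, and $a\approx b$ if this holds in both directions. The letters $c,C$ denote positive absolute constants, and $1/0=\infty$.

**Existing results.** The bound of Filippi et al. [2] is proportional to the ratio of the largest and smallest slopes of $\mu$. Without a lower bound on the slope, regret of order $T^{(d+1)/(d+3)}$ can be unavoidable under sub-Gaussian noise [1].

For the logistic link $\mu(y)=1/(1+e^{-Sy})$, let $\kappa=2+e^S+e^{-S}$. Faury et al. [3] obtained regret $d\sqrt T+d^2\kappa$, up to logarithms and powers of $S$. Abeille et al. [4] improved the first term to the optimal $d\sqrt{\sigma_*^2T}$. They asked whether the second term can be improved, and reduced it for favourable arm sets, but in the worst case their bound remains $d^2\kappa$. Extensions to self-concordant families keep a term linear in $\kappa$ [5, 6].

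Dong et al. [7] showed that some dependence on $S$ is necessary. Bakhtiari et al. [8] proved an exponential lower bound on the eluder dimension by comparing the slopes at logits $0$ and $-S/2$. Our hard logistic problems use the same two logits. Rajaraman et al. [9] bound the burn-in cost of general links for Gaussian noise and $\mathcal X=\mathcal B^d$.

**The characterization.** For a level $z\in(-1,1]$ with $\mu(z)>0$, define

$$\beta_z=\frac{1+z}2,\qquad \epsilon_z=\max\Big\{\epsilon\in[0,1+z]:\mu(z-\epsilon)\ge\frac{\mu(z)}2\Big\},\qquad m_z=1+\sqrt{\frac{|z|\beta_z}{\epsilon_z}}.$$

For $u,u'\in\mathcal S^{d-2}$ write $\tau=1-u^\top u'$. The *energy* at level $z$ is

$$\mathcal E_z=\min_P\ \mathbb E\,\mu(z-\beta_z\tau),$$

where $P$ ranges over distributions on $\mathcal S^{d-2}$ and $u,u'$ are independent draws from $P$. Set $m_{-1}=1$ and $\mathcal E_{-1}=\mu(-1)$. Finally, let

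$$\Gamma_z=\mu(z)\min\Big\{T,\frac{d^2m_z}{\mathcal E_z}\Big\},\qquad \Gamma=\sup_{z:\,\mu(z)>0}\Gamma_z .$$

**Theorem 1.** *For Bernoulli rewards, every non-decreasing, $k$-Lipschitz, log-concave link, every $d\ge2$ and every $T\ge1/D$,*

$$\mathfrak R\approx\min\big\{TD,\ d\sqrt{VT}+\Gamma\big\}.$$

**Corollary 1.1 (logistic link).** *Let $\mu(y)=1/(1+e^{-Sy})$ with $k=S\ge1$. Let $N=1/\mathbb E\,e^{-S(1-u_1)/2}$, with $u$ uniform on $\mathcal S^{d-2}$. Then*

$$\mathfrak R\approx\min\{T,\ d\sqrt T+d^2N\},\qquad e^{S/2-S^2/(8(d-1))}\le N\le e^{S/2}\le\sqrt\kappa .$$

*For fixed $d$ and growing $S$, the quantity $N$ is of order $S^{(d-2)/2}$.*

**Corollary 1.2 (high dimension).** *For the links of Theorem 1,*

$$\Gamma\lesssim\sup_z\ \mu(z)\min\Big\{T,\frac{d^2}{\mu((z-1)/2)}\Big\}.$$

*The reverse inequality holds if $d-1\ge C_0L^3$, where $C_0$ is an absolute constant.*

*In particular, the probit link $\mu(y)=\Phi(Sy)$ with $k=S\ge1$ has $\Gamma\lesssim d^2e^{S^2/6}$. This is tight if $d-1\ge C_0L^3$ and $T\ge d^2/\Phi(-2S/3)$.*

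**Corollary 1.3 (hinge link).** *Fix $d$ and $y_0\in(-1,1)$, and let $\mu(y)=\max\{0,y-y_0\}/2$. Up to logarithms, $\mathfrak R$ is of order $\sqrt T+T^{(d-1)/(d+1)}$ if $y_0\neq0$, and of order $\sqrt T+T^{(d-2)/d}$ if $y_0=0$.*

Sections 3 and 4 prove the two halves of Theorem 1. The lemmas and corollaries are proved in the appendix.

We use two facts throughout. Log-concavity gives

$$\mu(z-s)\le2^{-s/\epsilon_z}\mu(z)\qquad\text{for }\epsilon_z<s\le1+z. \tag{1}$$

Also, $\mathbb E\tau=1-\|\mathbb Eu\|^2\le1$ for every $P$, so Markov's inequality gives

$$\mathbb P(\tau\le1+\eta)\ge\frac{\eta}{1+\eta}\qquad\text{for }\eta>0. \tag{2}$$

## 3 Lower bounds

The first lemma is the usual linear bandit bound.

**Lemma 2.** $\mathfrak R\gtrsim\min\{TD,d\sqrt{VT}\}\ge\frac12\min\{TD,d^2\}\ge\frac12$.

The second bounds the cost of waiting for the first non-zero reward.

**Lemma 3.** *Suppose that for some arm set and some prior on $\theta_*$ we have $v_*\ge\ell$ almost surely, and $\mathbb E\mu(x^\top\theta_*)\le q$ for every arm $x$. Then $\mathfrak R\gtrsim\ell\min\{T,1/q\}$.*

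### 3.1 Energy based bound

We replace the packing in [1] by a distribution of minimal energy, and then stack many copies of it.

**Theorem 4.** *For every $z>-1$ with $\mu(z)>0$, we have $\mathfrak R\gtrsim\mu(z)\min\{T,m_z/\mathcal E_z\}$.*

*Proof.* Write $\beta=\beta_z$ and $\epsilon=\epsilon_z$. Let $P$ attain $\mathcal E_z$, and put $f(u)=\mathbb E_{u'\sim P}\,\mu(z-\beta\tau)$. Perturbing $P$ towards a point mass shows that $f\ge\mathcal E_z$ everywhere. Since $f$ is continuous and has mean $\mathcal E_z$ under $P$, it equals $\mathcal E_z$ on the support of $P$.

*One ring.* Take the arms $(\sqrt{1-\beta},\sqrt\beta\,u)$ for $u\in\operatorname{supp}P$. Take $\theta_*=(-\sqrt{1-\beta},\sqrt\beta\,u')$ with $u'\sim P$. The index is $z-\beta\tau$, so Lemma 3 applies with $\ell=\mu(z)$ and $q=\mathcal E_z$. This proves the claim if

$$J:=\sqrt{|z|\beta/(300L^3\epsilon)}<1,$$

because then $m_z\lesssim1$.

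*Many rings.* Let $J\ge1$ and $y=z-\epsilon$. Then $\epsilon\le\beta/L$ and $|y|\ge|z|/2$. Put $\beta_0=\max\{y,(1-1/L)\beta\}\le\beta$ and define the plane vectors

$$\xi=(\sqrt{\beta_0-y},\sqrt{\beta_0}),\qquad\omega=(-\sqrt{\beta_0-y},\sqrt{\beta_0}).$$

Their inner product is $y$. Let $\xi^\perp,\omega^\perp$ be their rotations by a right angle, oriented so that their inner product is $|y|$. For $0\le s\le\sqrt\beta/(10L)$ and $y>0$, set

$$\xi_s=\xi\cos s+\omega^\perp\sin s,\qquad\omega_s=\omega\cos s+\xi^\perp\sin s .$$

If $y<0$, use $\cosh$ and $\sinh$ instead. These curves have three properties.

- The product $\xi_s^\top\omega_t$ equals $y\cos(s-t)$ or $y\cosh(s-t)$. In both cases it is at most $y-|y|(s-t)^2/3$.
- Both curves lie in the unit disc. If $\beta_0=y$, then $\xi=\omega$ and the squared norms equal $y$. Otherwise $\|\xi\|^2=1-2\beta/L+\epsilon\le1-\beta/L$ and $|\xi^\top\omega^\perp|\le2\sqrt\beta$. Hence $\|\xi_s\|^2\le1-\beta/L+3s^2+5s\sqrt\beta\le1$, and likewise for $\omega_s$.
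- Their second coordinates are at least $\sqrt{\beta_0}(1-s^2/2)-2s\ge(1-1/L)\sqrt\beta$.

Restrict $s$ and $t$ to multiples of $\sqrt{3L\epsilon/|z|}$. At least $J$ such values lie in the allowed range. Take the arms $(\xi_{s,1},\xi_{s,2}u)$ with $u\in\operatorname{supp}P$. Take $\theta_*=(\omega_{t,1},\omega_{t,2}u')$ with $t$ uniform and $u'\sim P$ independent. The index is

$$\xi_s^\top\omega_t-\xi_{s,2}\,\omega_{t,2}\,\tau,$$

so $v_*\ge\mu(y)\ge\mu(z)/2$.

For $s\ne t$ the index is at most $z-L\epsilon/2$. For $s=t$ it is at most

$$z-\epsilon-(1-2/L)\beta\tau\le\max\{z-\beta\tau,\ z-L\epsilon/2\}.$$

By (1), every arm has prior mean at most $\mathcal E_z/J+2^{-L/2}\le\mathcal E_z/J+1/T$. Since $J\gtrsim m_z$, Lemma 3 finishes the proof. □

### 3.2 High-dimensional bound

It remains to gain the factor $d^2$. Let $n=d-1$. For a centre $b$ and a radius $\rho\ge0$ with $|b|+\rho\le1$, the *cube problem* has arms and parameters

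$$x_u=(\sqrt{|b|},\sqrt{\rho/n}\,u),\qquad\theta_w=(\operatorname{sign}(b)\sqrt{|b|},\sqrt{\rho/n}\,w),\qquad u,w\in\{\pm1\}^n.$$

The prior on $w$ is uniform, and the index is $b+\rho\,u^\top w/n$. Shifted cubes are also used in [10]. The *cube at level $\zeta$* has centre $(\zeta-1)/2$, radius $\beta_\zeta$ and optimal index $\zeta$.

**Theorem 5.** *If $n\ge C_0L^3$, then $\mathfrak R\gtrsim\min\{TD,\Gamma_z\}$ for every $z>-1$ with $\mu(z)>0$.*

*Proof.* Write $\ell=\mu(z)$, $\beta=\beta_z$, $b=z-\beta$ and $g=\beta/(10L)$. Consider a cube at a level $\zeta\le z$. By Hoeffding's inequality, the index of a fixed arm is farther than $g$ from the centre with prior probability at most

$$2e^{-n/(200L^2)}\le e^{-n/(400L^2)}/T. \tag{3}$$

Suppose first that $\epsilon_z\le\beta/L$. Then $\mu(b+g)\le1/T$ by (1). Lemma 3, applied to the cube at level $z$ with $q=2/T$, gives $\mathfrak R\gtrsim\ell T\ge\Gamma_z$.

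From now on let $\epsilon_z>\beta/L$, and put $q=\mu(b-g)$. By (2) and the definitions,

$$\mu(z-10g)\ge\ell/2,\qquad m_z\lesssim1,\qquad\mathcal E_z\gtrsim q. \tag{4}$$

Hence $\Gamma_z\lesssim\ell\min\{T,d^2/q\}$. Two cases are immediate.

- If $q>\ell/4$, then $\Gamma_z\lesssim d^2$ and Lemma 2 suffices.
- If $\mu(b-4g)\le1/T$, use the cube at level $z-10g$, whose centre is $b-5g$. Lemma 3 again gives $\mathfrak R\gtrsim\ell T$.

In the remaining case, concavity shows that $\log\mu$ is $(L/g)$-Lipschitz on $[b-3g,b-g]$. Use the cube at level $z-4g$, whose centre is $b-2g$. Consider an auxiliary model in which every index is clipped to $[b-3g,b-g]$.

In this model, flipping one coordinate of $w$ changes each mean by a factor of at most $e^\alpha$, where $\alpha=20L^2/n\le1$. All means are at most $q\le1/4$. The inequality

$$\mathrm{KL}(p,p')\le\frac{(p-p')^2}{p'(1-p')}$$

therefore bounds the divergence caused by a flip by $8q\alpha^2$ per round.

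Let $\mathcal H$ be the history of the first $t\le T$ rounds. The coordinates of $w$ are independent, so the mutual information satisfies

$$I(w;\mathcal H)\le\sum_{i=1}^n I(w_i;\mathcal H\mid w_{-i})\le8ntq\alpha^2 .$$

Let $F$ be the event that some index is clipped in these rounds. If $w$ and $\mathcal H$ were independent, (3) would give $F$ probability at most $e^{-n/(400L^2)}$. The data processing inequality therefore yields

$$\mathbb P(F)\le\frac{400L^2}{n}\Big(\frac{3200\,tqL^4}{n}+\log2\Big).$$

This is at most $1/2$ for $t=\min\{T,\lfloor cn^2/(qL^6)\rfloor\}$ with $c$ small. For $C_0$ large enough we have $t\ge1$.

Outside $F$ the auxiliary and true models coincide, and every round costs at least $\ell/2-q\ge\ell/4$. Thus $\mathfrak R\ge t\ell/8\gtrsim\Gamma_z$. □

*Proof of the lower bound in Theorem 1.* If $n<C_0L^3$, then $d^2\lesssim1$ and Theorem 4 gives $\mathfrak R\gtrsim\Gamma_z$ for $z>-1$. Otherwise Theorem 5 applies. The level $-1$ contributes at most $d^2$ to $\Gamma$. Lemma 2 covers this level and the term $d\sqrt{VT}$. □

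## 4 Upper bounds

**Algorithm.** The algorithm searches for the optimal value $v_*$ by bisection. While it tests a value $\ell$, it samples from a tempered posterior on the parameters that promise at least $\ell$. Tempered posteriors with a bias towards high values appear in [11].

Let $\mathcal N\subset\mathcal B^d$ be a $1/(kT^2)$-net with $|\mathcal N|\le(3kT^2)^d$. Put $\Lambda=dL$, so that $|\mathcal N|e^{-\Lambda}\le1/T$. Fix an optimal arm $x_\theta$ for each $\theta\in\mathcal N$. Let $\mathcal L_t(\theta)$ be the likelihood of the rewards before round $t$, and define

$$\mathcal C_t=\{\theta\in\mathcal N:\ \mathcal L_s(\theta)\ge e^{-\Lambda}\max\nolimits_{\mathcal N}\mathcal L_s\ \text{ for all }s\le t\}.$$

The algorithm works in phases and maintains an interval $[a,b]$, initially $[0,1]$. A phase with $b-a>1/T$ uses

$$\gamma=(b-a)/4,\qquad \ell=b-\gamma,\qquad A=\{\theta\in\mathcal N:v(\theta)\ge\ell\}.$$

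It repeats the following steps.

1. If $\mathcal C_t\cap A$ is empty, replace $b$ by $\ell$ and start a new phase.
2. Otherwise, if $v>a+\gamma$ on all of $\mathcal C_t$, replace $a$ by $a+\gamma$ and start a new phase.
3. Otherwise, draw $\theta$ from the distribution $P_t\propto\sqrt{\mathcal L_t}$ on $A$, and play $x_\theta$.

The first phase with $b-a\le1/T$ is final. It uses $\gamma=1/T$ and $\ell=a$, and only performs the third step. If $\mathcal C_t\cap A$ becomes empty in this phase, the algorithm plays arbitrarily from then on. There are at most $L$ phases.

**Results.**

**Theorem 6.** *For the links of Theorem 1, every compact $\mathcal X\subset\mathcal B^d$ and every $\theta_*\in\mathcal B^d$, the algorithm satisfies*

$$\mathbb E\,\mathrm{Reg}(T)\lesssim d\sqrt{\sigma_*^2T}+\Gamma .$$

Since $\sigma_*^2\le V$ and $\mathrm{Reg}(T)\le TD$, this gives the upper bound in Theorem 1.

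**Proofs.** The proof passes through the quantity

$$Q(z)=\inf\ \mathbb E\,\mu(x'^\top\theta).$$

The infimum is over finitely supported distributions of pairs $(x,\theta)\in\mathcal B^d\times\mathcal B^d$ with $x^\top\theta\ge z$, and $(x',\theta')$ is an independent copy. A point mass shows that $Q(z)\le\mu(z)$. Step 1 bounds the regret in terms of $Q$. Step 2 compares $Q$ with the energy.

### Step 1: upper bound on the regret in terms of $Q$

**Theorem 7.** *If $\theta_*\in\mathcal N$, then*

$$\mathbb E\,\mathrm{Reg}(T)\lesssim d\sqrt{\sigma_*^2T}+d^2+\sup_z\mu(z)\min\{T,d^2/Q(z)\}.$$

We need two lemmas. Let $H(p,r)=1-\sqrt{pr}-\sqrt{(1-p)(1-r)}$ be the squared Hellinger distance.

**Lemma 8.**

(a) *If $|p-r|\ge\delta>0$, then $H(p,r)\ge\dfrac{\delta^2}{16(r(1-r)+\delta)}$.*

(b) *$H(p,r)\ge p/4-r/2$.*

(c) *If $0<r=\mu(y)<\ell=\mu(z)$ and $p=\mu(y+M(z-y))$, then*

$$H(p,r)\ge\min\{1,M^2\}\,\frac{r(\ell-r)^2}{32\,\ell^2(1-r)}.$$

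The next lemma is a truncated form of the trace and rank argument of Russo and Van Roy [12].

**Lemma 9.** *Let $(\phi,\psi)$ be a random pair of vectors in $\mathbb R^d$ with $\phi^\top\psi\ge1$, and let $(\phi',\psi')$ be an independent copy. Then $\mathbb E\min\{1,(\phi'^\top\psi)^2\}\ge1/(10d)$.*

*Proof of Theorem 7.* Write

$$h(\theta,x)=H\big(\mu(x^\top\theta),\mu(x^\top\theta_*)\big),\qquad W_t(\theta)=\sqrt{\mathcal L_t(\theta)/\mathcal L_t(\theta_*)}.$$

Given the past and $x_t$, the mean of $W_{t+1}(\theta)$ is $W_t(\theta)(1-h(\theta,x_t))$. Both $W_t(\theta)^2$ and $W_t(\theta)\exp\sum_{s<t}h(\theta,x_s)$ are non-negative supermartingales. Every $\theta\in\mathcal C_t$ has $W_t(\theta)\ge e^{-\Lambda}$. By Ville's inequality, with probability at least $1-2/T$,

$$\theta_*\in\mathcal C_t\quad\text{and}\quad\sum_{s<t}h(\theta,x_s)\le2\Lambda\qquad\text{for all }t\text{ and all }\theta\in\mathcal C_t. \tag{5}$$

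On this event $v_*\in[a,b]$ at all times. Every phase then has $v_*\le\ell+\gamma$ and $\gamma\ge1/(4T)$, and $\mathcal C_t\cap A$ is non-empty whenever an arm is played.

Fix a phase. For $\theta\in A$ let $r(\theta)=\mu(x_\theta^\top\theta_*)$. Call $\theta$ *good* if $r(\theta)>\ell-\gamma$, and *bad* otherwise.

*Good draws.* Each costs at most $2\gamma$, so in the final phase they cost at most 2 in total.

In the last round of any other phase, $\mathcal C_t$ still contains some $\theta$ with $v(\theta)\le a+\gamma=\ell-2\gamma$. By Lemma 8(a), every earlier good draw of the phase added at least $\gamma^2/(16(\sigma_*^2+3\gamma))$ to the sum in (5) for this $\theta$. Good draws therefore cost at most

$$2\gamma\min\{T,\ C\Lambda(\sigma_*^2+\gamma)/\gamma^2\}\le C\big(\sqrt{\Lambda\sigma_*^2T}+\Lambda\big).$$

*Counting bad draws.* Let $G\subset A$ be determined at the start $t_0$ of the phase. Say that $G$ has *rate* $\lambda\in(0,1]$ if $\mathbb E\,h(\theta,x_{\theta'})\ge\lambda$ whenever $\theta,\theta'$ are independent draws from one distribution on $G$.

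Put $p_t=P_t(G)$ and $W_t(G)=\sum_{\theta\in G}W_t(\theta)$. Applying the definition of the rate to $P_t(\cdot\mid G)$ gives

$$\mathbb E[W_{t+1}(G)\mid\text{past}]\le W_t(G)(1-\lambda p_t).$$

So $W_t(G)\exp(\lambda\sum_{t_0\le s<t}p_s)$, stopped at the end of the phase, is a supermartingale. Its initial mean is at most $\mathbb EW_{t_0}(\mathcal N)\le|\mathcal N|$. With probability at least $1-1/T$ it stays below $e^\Lambda$. Since $W_t(A)\ge e^{-\Lambda}$, we then have

$$p_t\le\exp\Big(2\Lambda-\lambda\sum_{t_0\le s<t}p_s\Big).$$

Once the sum exceeds $3\Lambda/\lambda$, all later $p_t$ are at most $1/T$. Over the whole phase, therefore,

$$\sum_tp_t\le\min\{T,5\Lambda/\lambda\}. \tag{6}$$

*Rates of the bad parameters.* If a bad parameter exists, there is a smallest $z$ with $\mu(z)=\ell$. Every bad $\theta$ satisfies $x_\theta^\top\theta_*<z\le x_\theta^\top\theta$, and drawing it costs at most $2(\ell-r(\theta))$. Put $q=Q(z)\le\ell$ and

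$$\phi_\theta=\frac{x_\theta}{z-x_\theta^\top\theta_*},\qquad\psi_\theta=\theta-\theta_*.$$

Then $\phi_\theta^\top\psi_\theta\ge1$. If $r(\theta')>0$, Lemma 8(c) applies to $h(\theta,x_{\theta'})$ with $r=r(\theta')$ and $M=\phi_{\theta'}^\top\psi_\theta$. Split the bad parameters into the following sets.

- The set with $r\le q/4$. By Lemma 8(b) and the definition of $Q$, it has rate $q/8$.
- The set with $q/4<r\le\ell/2$. By Lemmas 8(c) and 9, it has rate $cq/d$.
- For $g=\gamma,2\gamma,4\gamma,\dots$, the set with $r>\ell/2$ and $g\le\ell-r<2g$. Here $r(1-r)\le\sigma_*^2+4g$, so the same lemmas give rate $cg^2/(d(\sigma_*^2+g))$. At most $L$ of these sets are non-empty.

By (6), the first two sets contribute at most $C\ell\min\{T,d\Lambda/q\}$ to the sum of conditional expected regrets. This bound is trivial if $q=0$. Each remaining set contributes at most

$$4g\min\{T,\ Cd\Lambda(\sigma_*^2+g)/g^2\}\le C\big(\sqrt{d\Lambda\sigma_*^2T}+d\Lambda\big).$$

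Now sum over the sets and the phases. We excluded $O(L^2)$ events of probability at most $1/T$, and they add $O(L^2)$ to the expected regret. □

### Step 2: lower bound on $Q$

We now show that no configuration of arms and parameters is much worse than the stacked rings of Theorem 4. The idea is to represent a pair by a vector $sx+t\theta$. For $s=t=1$ this is Minty's parametrization [13]. With $s=1$ and $t$ free, it is the projection used by Dudley [14]. We vary both coefficients in order to remove one more dimension.

**Theorem 10.** *Let $z>-1$, $\mu(z)\ge1/T$ and $y=z-\epsilon_z$. If $\mathcal E_y\ge1/T$, then $Q(z)\gtrsim\mathcal E_y/m_y$.*

*Proof.* The claim is trivial for $y=-1$, so let $y>-1$. Write $\epsilon=\epsilon_z$ and $\beta=\beta_y$. Then $\mu(y)=\mu(z)/2$, which gives $\epsilon\ge1/(2kT)$. Also $\epsilon_y\le\epsilon$ by (1).

Fix a distribution of pairs with $x^\top\theta\ge z$. For two pairs let $M=\max\{x^\top\theta',x'^\top\theta\}$. By symmetry, $\mathbb E\mu(x'^\top\theta)\ge\frac12\mathbb E\mu(M)$.

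Call a set of pairs a *ring* if its members can be given labels $u\in\mathcal S^{d-2}$ such that any two members satisfy

$$M\ge y-\beta\tau\qquad\text{whenever }\tau\le3/2\text{ and }\beta\tau\le L\epsilon. \tag{7}$$

Condition on both pairs lying in a given ring. By (2), the event $\tau\le3/2$ has probability at least $1/3$. Since $\mu(y-\beta\tau)$ is non-increasing in $\tau$, this event carries at least a third of its expectation. By (1), the event $\beta\tau>L\epsilon$ carries at most $2^{-L}$. The conditional mean of $\mu(M)$ is therefore at least

$$\mathcal E_y/3-2^{-L}\ge\mathcal E_y/6.$$

It now suffices to find at most $Cm_y$ disjoint rings with total probability $\gtrsim1$. By Cauchy–Schwarz, two independent pairs then fall into a common ring with probability $\gtrsim1/m_y$.

*Reduction to one cell.* The pairs with $\min\{\|x\|,\|\theta\|\}\le\epsilon/2$ form a ring. Indeed, if such a pair exists then $z\le\epsilon/2$, and so $M\ge-\epsilon/2\ge y$. If these pairs have probability at least $1/2$, we are done.

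Otherwise, split the remaining pairs into $O(L^3)$ cells according to

$$\|x\|\in(a/2,a],\qquad\|\theta\|\in(b/2,b],\qquad x^\top\theta-y\in[\delta,\tfrac98\delta),$$

where $a,b\in\{1,\frac12,\frac14,\dots\}$ and $\delta\in\{\epsilon,\frac98\epsilon,(\frac98)^2\epsilon,\dots\}$. Keep the most likely cell.

Multiply every $x$ by $\sqrt{b/a}$ and every $\theta$ by $\sqrt{a/b}$. This preserves all indices, and all norms now lie in $(\sqrt p/2,\sqrt p]$ with $p=ab\le1$. Put $\zeta=y+\delta$ and $R^2=2p+2\zeta+\delta/4$. Then

$$\|x+\theta\|<R,\qquad R^2/4\le\beta+\tfrac9{16}\delta. \tag{8}$$

Let $Y=sx+t\theta$ and $Y'=s'x'+t'\theta'$, with all four coefficients at least 1. Using $\|e+f\|^2\ge4e^\top f$ we obtain

$$\tfrac14\|Y-Y'\|^2\ge(sx-s'x')^\top(t\theta-t'\theta')\ge\zeta(s-s')(t-t')+(st'+s't)(\zeta-M).$$

Either $M\ge\zeta$, or we can use $st'+s't\ge2$ in the last term. In both cases,

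$$M\ge\zeta-\tfrac18\|Y-Y'\|^2-\tfrac12\max\{0,-\zeta(s-s')(t-t')\}. \tag{9}$$

*Case 1: $p\le8(|\zeta|+\delta)$.* For each pair take $s=1$, and choose $t\ge1$ with $\|Y\|=R$. Write $Y=R(\cos\alpha,u\sin\alpha)$ with $\alpha\in[0,\pi]$ and $u\in\mathcal S^{d-2}$. Group the pairs by $\alpha$, in intervals of length $\sqrt\delta/R$. Within a group,

$$\|Y-Y'\|^2=2R^2\big(1-\cos(\alpha-\alpha')+\tau\sin\alpha\sin\alpha'\big)\le\delta+2R^2\tau .$$

For $\tau\le3/2$, inequalities (8) and (9) give

$$M\ge y-\beta\tau+\delta\big(1-\tfrac18-\tfrac{27}{32}\big)\ge y-\beta\tau.$$

So every group is a ring.

There are at most $1+\pi R/\sqrt\delta$ groups. By (8) and the case assumption, $R^2\le C(\min\{\beta,|y|\}+\delta)$. Moreover $\min\{\beta,|y|\}\le3\beta|y|$, because $\max\{\beta,|y|\}\ge1/3$. Since $\delta\ge\epsilon_y$, the number of groups is at most $Cm_y$.

*Case 2: $p>8(|\zeta|+\delta)$.* Now

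$$|x^\top\theta|\le\tfrac12\|x\|\|\theta\|,\qquad\tfrac74p\le R^2\le\tfrac94p,\qquad\beta\ge\tfrac7{16}.$$

Let $\eta=1/(100L)$. The segment from $x+\theta$ to $x+(1+\eta)\theta$ lies in the ball of radius $(1+\eta)R$. The parallelogram spanned by its endpoints has area at least $c\eta p$. The angle between the endpoints is therefore at least $c\eta$.

A uniformly random hyperplane through the origin separates two vectors with probability equal to their angle divided by $\pi$, as in [15]. Hence some fixed hyperplane meets the segments of pairs that carry a fraction at least $c\eta$ of the probability of the cell. Keep these pairs, and identify the hyperplane with $\mathbb R^{d-1}$.

Scale each intersection point up to norm $(1+\eta)R$. This gives

$$Y=sx+t\theta=(1+\eta)R\,u,\qquad u\in\mathcal S^{d-2},\qquad s,t\ge1.$$

Since $\|Y\|^2\ge(s^2+t^2)p/8$, we also have $s,t\le5$.

Group the pairs by $s-t$ if $\zeta\ge0$, and by $s+t$ if $\zeta<0$, in intervals of length $\sqrt{\delta/(4|\zeta|)}$. Within a group, $-\zeta(s-s')(t-t')\le\delta/16$. For $\tau$ as in (7), inequalities (8) and (9) give

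$$M\ge\zeta-(1+3\eta)\big(\beta+\tfrac9{16}\delta\big)\tau-\tfrac{\delta}{32}\ge y-\beta\tau+\delta\big(\tfrac18-3\eta(L+1)\big)\ge y-\beta\tau .$$

So every group is a ring. Their number is at most $C(1+\sqrt{|\zeta|/\delta})\le Cm_y$. □

*Proof of Theorem 6.* Since $\mathcal E_1\le\mu(1)$, we have $\Gamma\ge\min\{T\mu(1),d^2\}$. The regret never exceeds $T\mu(1)$, so we may assume $\Gamma\ge d^2$.

Replacing $\theta_*$ by its nearest point in $\mathcal N$ changes every mean, and also $\sigma_*^2$, by at most $T^{-2}$. The two interactions can be coupled to agree with probability at least $1-1/T$. Their expected regrets thus differ by at most 3, and we may apply Theorem 7.

Consider a level $z$ in the supremum of Theorem 7. If $z=-1$ or $\mu(z)<1/T$, it contributes at most $d^2$. Otherwise let $y=z-\epsilon_z$, so that $\mu(z)\le2\mu(y)$. If $\mathcal E_y<1/T$, the contribution is at most $T\mu(z)\le2\Gamma_y$. If $\mathcal E_y\ge1/T$, it is $\lesssim\Gamma_y$ by Theorem 10. □

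## 5 Discussion

For binary rewards and log-concave links, Theorem 1 identifies the constants that [1] asked about, up to logarithms. The sigmoid is not safe on every arm set, but its worst-case additive cost grows only like $\sqrt\kappa$. In a fixed dimension it grows polynomially in the parameter norm.

The minimax value is unchanged if arbitrary rewards in $[0,1]$ with the given means are allowed, because the agent can round them at random to $\{0,1\}$.

The following questions remain open.

- Our algorithm enumerates a net of size exponential in $d$. We do not know whether an efficient algorithm attains the same bound.
- The bisection on $v_*$ needs a fixed arm set. We make no claim about arm sets that change over time.
- The logarithmic factors have not been optimized.

## 6 Appendix

*Proof of Lemma 2.* Choose $y_1<y_2$ with $\mu(y_i)=\mu(-1)+iD/3$. On $[y_1,y_2]$ we have $\mu\le2\mu(y_1)$. Concavity of $p(1-p)$ also gives $\mu(1-\mu)\ge V/3$ there.

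The function $f=\mu(y_1)(\log\mu)'$ is non-increasing on this interval, and $f\le\mu'\le2f$ almost everywhere. The region where $f\le D/24$ accounts for at most $D/6$ of the total rise $D/3$. The rest splits into at most $L$ intervals by the dyadic scale of $f$, because $f\le k$ and $D\ge1/T$. On one of these intervals, $K$, we therefore have $\mu'\in[\lambda,4\lambda]$ for some $\lambda$ with $\lambda|K|\ge D/(24L)$.

Let $n=d-1$, and shrink $K$ until

$$\lambda|K|=\Delta:=\min\{D/(24L),\ n\sqrt{V/(96T)}\}.$$

Use the cube problem whose centre is the midpoint of $K$ and whose radius is $|K|/2$. Flipping a coordinate of $w$ changes each mean by at most $4\Delta/n$. The divergence between the two histories is thus at most $48T\Delta^2/(Vn^2)\le1/2$. By Pinsker's inequality, in each round each coordinate of the played $u$ differs from that of $w$ with probability at least $1/4$. Each such error costs at least $\Delta/n$, so $\mathfrak R\ge T\Delta/4$.

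Finally, the midpoint of the range of $\mu$ shows that $V\ge D/4$. Hence $2d\sqrt{VT}\ge\sqrt{d^2TD}\ge\min\{TD,d^2\}$. □

*Proof of Lemma 3.* Condition on the internal randomness of the policy. As long as all rewards are zero, it plays a fixed sequence of arms. So the first non-zero reward arrives in any given round with probability at most $q$.

For $t\le\min\{T,\lceil1/(2q)\rceil\}$, all rewards before round $t$ are zero with probability at least $1/2$. This event alone contributes at least $\ell/2-q$ to the expected regret of round $t$. If $q\le\ell/4$, summing gives $\mathfrak R\ge\frac\ell8\min\{T,1/q\}$. Otherwise $\ell\min\{T,1/q\}\le4$, and Lemma 2 suffices. □

*Proof of Lemma 8.* We use $H(p,r)\ge\frac12(\sqrt p-\sqrt r)^2$.

(a) By symmetry, assume $r\le1/2$. Then

$$H(p,r)\ge\frac{(p-r)^2}{4(p+r)}\ge\frac{\delta^2}{4(2r+\delta)},$$

and $r\le2r(1-r)$.

(b) Use $2\sqrt{pr}\le p/2+2r$.

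(c) Let $j=\min\{1,|M|\}$ and $\delta=jr(1-r/\ell)$. If $M\ge0$, monotonicity and log-concavity give $p\ge r(\ell/r)^j\ge r+\delta$. If $M<0$, log-concavity gives $p\le r(r/\ell)^{|M|}\le r(r/\ell)^j\le r-\delta$. Since $\delta\le r(1-r)$, part (a) gives $H(p,r)\ge\delta^2/(32r(1-r))$. □

*Proof of Lemma 9.* Shrinking $\phi$ only decreases the expectation, so assume $\phi^\top\psi=1$. Suppose the expectation is below $1/(10d)$. Draw $n=5d$ independent copies and put $M_{ij}=\phi_j^\top\psi_i$. For some outcome,

$$\sum_{i\ne j}\min\{1,M_{ij}^2\}\le n/2.$$

Delete one index for each entry with $|M_{ij}|>1$. This leaves a principal submatrix of size $n'\ge n/2$. It has trace $n'$, rank at most $d$ and squared Frobenius norm at most $2n'$. The squared trace is at most the rank times the squared Frobenius norm. Hence $n'\le2d$, a contradiction. □

*Proof of Corollary 1.1.* Here $V=1/4$ and $D\ge2/5$. For $\lambda\ge0$, the quantity

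$$\mathbb Ee^{\lambda u^\top u'}=\sum_{j\ge0}\frac{\lambda^j}{j!}\,\|\mathbb Eu^{\otimes j}\|^2$$

is convex in $P$ and invariant under orthogonal maps. The uniform distribution therefore minimizes it, so $\min_P\mathbb Ee^{-S\tau/2}=1/N$.

At $z=0$ we get $\mathcal E_0\le1/N$, and thus $\Gamma\ge\frac12\min\{T,d^2N\}$.

For the converse, note that $z-\beta_z\tau\ge\min\{z,0\}-\tau/2$ and that $\log\mu$ is $S$-Lipschitz on $\mathbb R$. Hence $\mathcal E_z\ge\mu(z)/(2N)$ for every $z$. Levels with $\mu(z)<1/T$ contribute at most 1, so it remains to bound $m_z$ at the other levels.

- If $z\ge0$, then $\epsilon_z\ge z$, so $m_z\le2$.
- If $z<0$, then $|z|\le(\log T)/S$ and $\epsilon_z\ge\min\{1+z,(\log2)/S\}$, so $m_z\lesssim1$.

Thus $\Gamma\approx\min\{T,d^2N\}$.

The bounds on $N$ follow from $1\le\mathbb Ee^{\lambda u_1}\le e^{\lambda^2/(2(d-1))}$. For fixed $d$, the probability that $1-u_1\le s$ is of order $s^{(d-2)/2}$ as $s\to0$. This gives the last claim. □

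*Proof of Corollary 1.2.* The two terms agree at $z=-1$. For $z>-1$ we use the notation from the proof of Theorem 5. In high dimension we bound energies from above by taking $P$ uniform on $\{\pm1\}^n/\sqrt n$ and applying (3).

If $\epsilon_z\le\beta/L$, then $\mu(b)\le1/T$, so the term of $z$ in the new formula is $T\mu(z)\ge\Gamma_z$. In high dimension also $\mathcal E_z\le2/T$, so $\Gamma_z=T\mu(z)$.

Otherwise let $z'=z-2g$. Then $\mu(z')\ge\mu(z)/2$ and $(z'-1)/2=b-g$. By (4), $\Gamma_z$ is $\lesssim$ the term of $z'$ in the new formula. In high dimension $\mathcal E_{z'}\le\mu(b)+1/T$, so the term of $z$ in the new formula is $\lesssim\Gamma_{z'}$.

For the probit link, $\Phi(-s)$ is of order $e^{-s^2/2}/(1+s)$ for $s\ge0$. For $z\le0$, the ratio $\mu(z)/\mu((z-1)/2)$ is therefore of order

$$\frac{1+S}{1+S|z|}\exp\Big(\frac{S^2}6-\frac{3S^2}8\big(z+\tfrac13\big)^2\Big).$$

This is $O(e^{S^2/6})$, and that order is attained at $z=-1/3$. For $z>0$ the ratio is at most twice its value at $0$. □

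*Proof of Corollary 1.3.* Constants may depend on $d$ and $y_0$. At the level $z=y_0+\Delta$ we have $\mu(z)=\epsilon_z=\Delta/2$, and $\beta_z$ is of order one.

The function $\mu(z-\beta_z\tau)$ vanishes for $\beta_z\tau\ge\Delta$, and is at least $\mu(z)/2$ for $\beta_z\tau\le\Delta/2$. It follows that $\mathcal E_z/\mu(z)$ is of order $\Delta^{(d-2)/2}$. The uniform distribution gives the upper bound. A partition of the sphere into $O(\Delta^{-(d-2)/2})$ sets of diameter at most $\sqrt\Delta$, together with Cauchy–Schwarz, gives the lower bound.

If $y_0=0$, then $m_z$ is of order one. If $y_0\ne0$, then $m_z=O(\Delta^{-1/2})$, and this order is attained for small $\Delta$. Maximizing $\min\{T\Delta,\ m_z\Delta^{-(d-2)/2}\}$ over $\Delta$ gives the two exponents. □
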